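# The Worst-Case Error of Equal-Weight Greedy Training with Data Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constant factors and for every compact set of neurons, the worst-case error of the greedy algorithm that Burger and Hofinger proposed for training networks from noisy data. Suppose that the objective functions lie in a fixed proper multiple of the convex hull, and that step $k$ is solved to a tolerance proportional to $k^{-2}$. For small noise level $\delta$ the error is then of order $\delta+\max_n\min\{a_n,1/(ka_n)\}$, where $a_n$ are the Ljusternik–Schnirelmann widths of the hull. The algorithm thus profits from gaps between the widths, but not from their decay.

If the neurons span an infinite-dimensional space and their norms are bounded away from zero, even exact minimization cannot give the worst-case rate $o(k^{-1/2})$, and $o(\delta^{-2})$ nodes never suffice for the accuracy $\mathcal O(\delta)$. For such neurons we also characterize the attainable rates in stronger norms.

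**Keywords:** Greedy Approximation, Data Noise, Neural Networks, Lower Bounds, Nonlinear Widths

**AMS Subject Classification:** 41A46, 41A65, 47A52, 47J10

## 1 Introduction

Greedy algorithms build a neural network one node at a time. If $f$ lies in the closed convex hull of the admissible nodes, they produce networks $f_k$ with $k$ nodes such that

$$\|f-f_k\|\le Ck^{-1/2}\tag{1.1}$$

(cf. [8, 11]). Burger and Hofinger [4] studied the version with equal weights $1/k$ for data with noise of level $\delta$. Their stopping rule uses $\mathcal O(\delta^{-2/3})$ nodes and gives the error $\mathcal O(\delta^{1/3})$. For unconstrained outer weights, Barron, Cohen, Dahmen and DeVore [1, Theorem 2.4] later obtained the bound $\mathcal O(\delta+k^{-1/2})$, so that the error $\mathcal O(\delta)$ is reached with $\delta^{-2}$ nodes.

These estimates ignore the activation function. The lower bounds we know of are proved for specially constructed dictionaries (cf. [3, 6, 7, 12]), so they say nothing about a given network. For the orthogonal greedy algorithm this distinction matters: its error is controlled by the entropy numbers of the hull (cf. [13, 14]), which for smooth neurons decay faster than any power of $k$. Three questions therefore remain for the method of [4]:

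- *Rate:* what is the worst-case error for a given set of neurons?
- *Network size:* how many nodes are needed to reach the noise level?
- *Stronger norms:* can the Sobolev rates derived in [4] by interpolation be improved?

We express the answers through a sequence of widths $a_1\ge a_2\ge\dots$ of the hull. Our main result (Theorem 3.5) states that, for every compact set of neurons, the worst-case error is of order

$$\delta+B\Lambda_k,\qquad \Lambda_k=\max_{n:\,a_n>0}\ \min\Big\{a_n,\frac1{ka_n}\Big\}.\tag{1.2}$$

Here $B$ bounds the outer weights, the objective functions lie in $\theta$ times the hull with $\theta<1$, the tolerance in step $k$ is $\varepsilon/k^2$ with $\varepsilon>0$, and $\delta\le\theta Ba_1$. The constants depend only on $\theta$ and $\varepsilon/B^2$. The gain of $\Lambda_k$ over $k^{-1/2}$ is exactly the factor that separates $k^{-1/2}$ from the nearest width.

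The tolerance is not the cause of the lower bound. If the norms of the neurons are bounded away from zero and their span is infinite-dimensional, then for large $k$ the bound persists under exact minimization, at some index between $k$ and $2k$. For such neurons the rate (1.1) is sharp along a subsequence whenever the newest outer weight is optimized, whatever neurons and relaxation parameters in $[0,1]$ are chosen. This includes the logistic and Gaussian networks of [4].

The proofs combine two properties of the widths. Each width is the norm of a nonlinear singular vector, and these vectors are hard to approximate. A gap between two widths forces an inequality between the norm and the correlation with the neurons, and this inequality accelerates the iteration.

Section 2 fixes the setting. Section 3 contains the error analysis and the optimal network size. In Section 4 we turn to neural networks and stronger norms, and in Section 5 we evaluate the bounds for two families of radial basis functions.

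## 2 Greedy Approximation

### 2.1 Preliminaries

Let $H$ be a real Hilbert space. Let $D\subset H$ be a compact set of *neurons*, not all zero, with $\|\phi\|\le1$ for $\phi\in D$. We put

$$K=\overline{\mathrm{co}}(D\cup-D),\qquad G_B=\{c\phi\mid |c|\le B,\ \phi\in D\},\qquad \kappa=\min_{\phi\in D}\|\phi\|.$$

The set $K$ is compact, $G_B$ is the set of nodes in [4, Section 4.1], and $\overline{\mathrm{co}}(G_B)=BK$. We assume $\kappa>0$ only where this is stated. The correlation with the neurons is measured by the seminorm

$$\|z\|_*=\max_{\phi\in D}|\langle z,\phi\rangle|=\max_{u\in K}\langle z,u\rangle .$$

Throughout, $0<\theta\le1$ is fixed, $f\in\theta BK$, and $\|f-f^\delta\|\le\delta$. The symbol $\asymp$ denotes equality up to positive constant factors.

### 2.2 The Greedy Algorithm

**Algorithm 2.1.** Greedy approximation with equal weights.

*Initialization:* Choose $\varepsilon\ge0$ and set $f_0^\delta=0$.

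*Iteration:* For $k=1,2,\dots$ select $g_k\in G_B$ with

$$\Big\|f^\delta-\tfrac{k-1}kf^\delta_{k-1}-\tfrac1kg_k\Big\|^2\le\min_{g\in G_B}\Big\|f^\delta-\tfrac{k-1}kf^\delta_{k-1}-\tfrac1kg\Big\|^2+\frac{\varepsilon}{k^2},$$

and set $f_k^\delta=\frac{k-1}kf^\delta_{k-1}+\frac1kg_k$.

This is [4, Algorithm 2.2], where $\varepsilon=M-\gamma$. The noisy version [4, Algorithm 3.2] uses smaller tolerances and stops early. We call any admissible sequence $(g_k)$ a *run*, and an *exact run* if all minima are attained. For $f^\delta=f$ we omit the superscript.

Let $E_k(\delta)$ be the supremum of $\|f-f_k^\delta\|$ over all $f$, $f^\delta$ and all runs. We abbreviate

$$Q=B^2+\varepsilon,\qquad R_k=k(f^\delta-f_k^\delta),\qquad Z_k=R_{k-1}+f^\delta .$$

Then $R_k=Z_k-g_k$, and the selection rule becomes

$$\|Z_k-g_k\|^2-\|Z_k-g\|^2\le\varepsilon\qquad\text{for all }g\in G_B.\tag{2.1}$$

## 3 Greedy Algorithms in Presence of Noise

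### 3.1 Widths of the Closed Convex Hull

Let $S_n=\{x\in\mathbb R^n\mid\sum|x_i|=1\}$ and

$$a_n=\sup\Big\{\min_{x\in S_n}\|\psi(x)\|\ \Big|\ \psi:S_n\to K\text{ odd and continuous}\Big\}.$$

These are Ljusternik–Schnirelmann values in the form used by Drábek and Robinson [9]. For the classical connection between widths and nonlinear spectra we refer to [5].

**Lemma 3.1.** *The sequence $(a_n)$ is nonincreasing and tends to zero, and $a_1=\max_{u\in K}\|u\|\le1$. Moreover, $a_n>0$ if and only if $\dim\operatorname{span}D\ge n$.*

*Proof.* Monotonicity follows by restricting $\psi$, and the value of $a_1$ is clear. If $\phi_1,\dots,\phi_n\in D$ are linearly independent, the map $\psi(x)=\sum x_i\phi_i$ shows that $a_n>0$.

Suppose that $K$ lies within distance $\eta$ of a subspace $V$ with $\dim V<n$. By the Borsuk–Ulam theorem every admissible $\psi$ takes a value orthogonal to $V$, so $a_n\le\eta$. Since $K$ is compact, the remaining assertions follow. □

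Consequently the maximum in (1.2) is attained, $\Lambda_k\le k^{-1/2}$, and $k\Lambda_k$ is nondecreasing. If $\operatorname{span}D$ is finite-dimensional, then $k\Lambda_k$ is bounded. Otherwise $k\Lambda_k\to\infty$, and the choice $k=\lceil a_n^{-2}\rceil$ gives

$$\limsup_{k\to\infty}\sqrt k\,\Lambda_k=1.\tag{3.1}$$

The next lemma provides singular vectors in the sense of Benning and Burger [2]. It is an instance of the Ljusternik–Schnirelmann principle. As $K$ need not be smooth, we include a proof.

**Lemma 3.2.** *If $a_n>0$, there is $w_n\in K$ with $\|w_n\|=a_n$ and $\|w_n\|_*=a_n^2$.*

*Proof.* Let $Tw$ be the metric projection of $2w$ onto $K$. The map $T$ is odd and continuous, and

$$\langle 2w-Tw,\,v-Tw\rangle\le0\qquad\text{for all }v\in K.\tag{3.2}$$

For $w\in K$ the choice $v=w$ gives $\|Tw-w\|^2\le\langle w,Tw-w\rangle$. Hence $\|Tw\|^2\ge\|w\|^2+3\|Tw-w\|^2$.

Take admissible maps $\psi_j$ with $\min\|\psi_j\|^2\ge a_n^2-1/j$. Since $T\circ\psi_j$ is also admissible, some value $v_j$ of $\psi_j$ satisfies $\|Tv_j\|\le a_n$. Therefore

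$$a_n^2-1/j\le\|v_j\|^2\le a_n^2-3\|Tv_j-v_j\|^2 .$$

A cluster point $w_n$ of $(v_j)$ has norm $a_n$ and is fixed by $T$. By (3.2), $\langle w_n,v\rangle\le a_n^2$ on $K$, with equality for $v=w_n$. □

We write $e_n=w_n/a_n$, so that $\|e_n\|=1$ and $\|e_n\|_*=a_n$. The vectors $e_n$ need not be orthogonal, and no spectral decomposition is available. The following inequality takes its place.

**Lemma 3.3.** *If $a_n>0$, then for all $u\in K$ and $z\in H$*

$$\|u\|\le2\max\Big\{a_{n+1},\ \frac{\|z\|_*}{a_n}+\|z-u\|\Big\}.$$

*Proof.* Fix $0<a<a_n$ and put $b=\|z\|_*/a+\|z-u\|$. Since we may let $a\to a_n$ at the end, it suffices to show that $\|u\|>2b$ implies $\|u\|\le2a_{n+1}$.

Every $v\in K$ with $\|v\|\ge a$ satisfies

$$|\langle u,v\rangle|\le\|z\|_*+\|z-u\|\,\|v\|\le b\|v\|<\tfrac12\|u\|\,\|v\|.\tag{3.3}$$

This is false for $v=u$, so $\|u\|<a$. Choose an odd continuous $\psi:S_n\to K$ with $\|\psi\|\ge a$, and extend it to $S_{n+1}$ by

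$$\tilde\psi(sx,t)=s\psi(x)+tu,\qquad x\in S_n,\quad s\ge0,\quad s+|t|=1.$$

The extension is odd and continuous, with values in $K$. With $p=s\|\psi(x)\|$ and $q=|t|\,\|u\|$, estimate (3.3) yields

$$\|\tilde\psi(sx,t)\|^2\ge p^2-pq+q^2\ge\tfrac14(p+q)^2\ge\tfrac14\|u\|^2 .$$

Thus $a_{n+1}\ge\|u\|/2$. □

**Corollary 3.4.** *For all $k\ge1$, $u\in K$ and $z\in H$,*

$$\|u\|\le2\max\{1,k\|z\|_*\}\,\Lambda_k+2\|z-u\|.\tag{3.4}$$

*Furthermore,*

$$\Lambda_k\le\max\{\|u\|\mid u\in K,\ \|u\|_*\le1/k\}\le2\Lambda_k.\tag{3.5}$$

*Proof.* If $a_1\le k^{-1/2}$, then $\|u\|\le a_1=\Lambda_k$. Otherwise take $n$ with $a_{n+1}\le k^{-1/2}<a_n$. Then $a_{n+1}\le\Lambda_k$ and $1/a_n\le k\Lambda_k$, and Lemma 3.3 gives (3.4).

The upper bound in (3.5) is the case $z=u$. For the lower bound use the elements $\min\{1,(ka_n^2)^{-1}\}\,w_n$. □

### 3.2 The Worst-Case Error for Noisy Data

We can now prove the main result. Estimate (3.6) is the counterpart of [1, (2.41)] for bounded weights, and is included for later use.

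**Theorem 3.5.** *For all $k\ge1$ and $\delta\ge0$,*

$$E_k(\delta)\le2\delta+\sqrt{Q/k},\tag{3.6}$$

$$E_k(\delta)\ge\max\Big\{\min\{\delta,\theta Ba_1\},\ \min\Big\{\theta B,\frac\varepsilon{2B}\Big\}\Lambda_k\Big\}.\tag{3.7}$$

*If $\theta<1$, then also*

$$E_k(\delta)\le4\delta+\frac{4Q}{(1-\theta)B}\,\Lambda_k.\tag{3.8}$$

*In particular, if $\theta<1$, $\varepsilon>0$ and $\delta\le\theta Ba_1$, then $E_k(\delta)\asymp\delta+B\Lambda_k$, with constants depending only on $\theta$ and $\varepsilon/B^2$.*

*Proof.* Comparison with the nodes $\pm B\phi$ in (2.1) gives $\|R_k\|^2\le\|Z_k\|^2-2B\|Z_k\|_*+Q$. Since $f\in\theta BK$, we also have

$$\|Z_k\|^2\le\|Z_k-f\|^2+2\langle Z_k,f\rangle\le(\|R_{k-1}\|+\delta)^2+2\theta B\|Z_k\|_* .$$

Together these give

$$\|R_k\|^2\le(\|R_{k-1}\|+\delta)^2+Q-2(1-\theta)B\|Z_k\|_*.\tag{3.9}$$

Dropping the last term, we obtain $\|R_k\|\le k\delta+\sqrt{Qk}$ by induction. This proves (3.6).

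Now let $\theta<1$ and $C_0=2Q/((1-\theta)B)$, so that $C_0\ge2B$. We show by induction, starting from $R_0=0$, that

$$\|R_k\|\le3k\delta+2C_0k\Lambda_k.\tag{3.10}$$

- If $\|Z_k\|_*\ge C_0/4$, then (3.9) gives $\|R_k\|\le\|R_{k-1}\|+\delta$. As $k\Lambda_k$ is nondecreasing, (3.10) follows.
- If $\|Z_k\|_*<C_0/4$, then $\|R_k\|_*\le C_0/4+B\le C_0$. We apply (3.4) to $u=(f-f_k^\delta)/(2B)\in K$ and $z=R_k/(2Bk)$. This gives $\|f-f_k^\delta\|\le2C_0\Lambda_k+2\delta$, and (3.10) follows again.

Dividing (3.10) by $k$ and adding $\delta$ proves (3.8).

For (3.7), first take $f^\delta=0$ and $f=\min\{\delta,\theta Ba_1\}\,e_1$. The choice $g_j=0$ is an exact run, which gives the first term. Next take

$$f^\delta=f=\tau w_n,\qquad\tau=\min\Big\{\theta B,\frac{\varepsilon}{2Bka_n^2}\Big\}.$$

The choice $g_1=\dots=g_k=0$ satisfies (2.1), because then $Z_j=jf$ and

$$\|Z_j\|^2-\|Z_j-g\|^2\le2jB\|f\|_*\le\varepsilon\qquad(j\le k).$$

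The error is $\tau a_n$. Maximizing over $n$ gives the second term. □

For exact data, $\theta<1$ and $\varepsilon>0$, we obtain a dichotomy from (3.1). Either the neurons span a finite-dimensional space and $E_k(0)\asymp1/k$, or $E_k(0)$ is not $o(k^{-1/2})$. In the second case slow convergence already occurs for one fixed function.

**Proposition 3.6.** *Let $\varepsilon>0$, let $\operatorname{span}D$ be infinite-dimensional, and let $\eta_k\to0$. There are $f\in\theta BK$ and a run with exact data such that $\|f-f_k\|\ge\eta_kk^{-1/2}$ for infinitely many $k$.*

*Proof.* If $f$ is changed by $v$ and the nodes are kept, the left-hand side of (2.1) in step $j$ changes by at most $4Bj\|v\|_*$.

Put $\tau_m=2^{-m}\min\{\theta B,\varepsilon/(8B)\}$, $h_0=0$ and $k_0=0$. At stage $m\ge1$ choose $n_m$ so large that $k_m=\lceil a_{n_m}^{-2}\rceil>k_{m-1}$, that $\eta_{k_m}\le\tau_m/2$, and, for $m>1$, that $a_{n_m}\le a_{n_{m-1}}/2$. Perform the steps $k_{m-1}<j\le k_m$ exactly for the data $h_{m-1}$. Then set $h_m=h_{m-1}\pm\tau_mw_{n_m}$, choosing the sign so that $\|h_m-f_{k_m}\|\ge\tau_ma_{n_m}$.

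The limit $f=\lim h_m$ lies in $\theta BK$. For $k_{m-1}<j\le k_m$ we have

$$4Bj\|f-h_{m-1}\|_*\le4B\sum_{l\ge m}\tau_lk_la_{n_l}^2\le\varepsilon,$$

so the nodes form a run for $f$. Finally, $\|f-h_m\|\le\tau_ma_{n_m}/2$, and hence $\|f-f_{k_m}\|\ge\tau_ma_{n_m}/2\ge\eta_{k_m}k_m^{-1/2}$. □

### 3.3 Exact Minimization and Other Step Sizes

The lower bounds so far exploit the tolerance. We now consider, for exact data, arbitrary sequences with $f_0=0$ and

$$f_k=\alpha_kf_{k-1}+b_k\phi_k,\qquad\alpha_k\in[0,1],\quad\phi_k\in D,\quad\langle f-f_k,b_k\phi_k\rangle\ge0.\tag{3.11}$$

The last condition holds whenever $b_k$ minimizes the error over an interval containing $0$. It is preserved if this minimizer is shrunk towards $0$. Thus (3.11) covers exact runs of Algorithm 2.1, the algorithm of Jones [11] on $G_B$, the relaxed algorithms of [1] with $\alpha_k=(1-\lambda/k)_+$, and matching pursuit. Nothing is assumed about the selection of $\phi_k$.

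The next lemma compares the sum of the steps with the sum of their squares. This idea goes back to the lower bound of Canon and Cullum [6] for the Frank–Wolfe method.

**Lemma 3.7.** *If $\kappa>0$, every sequence (3.11) satisfies $\|f-f_k\|\le\|f\|$ and $f_k\in\kappa^{-1}\sqrt k\,\|f\|\,K$.*

*Proof.* By (3.11) and convexity,

$$\|f-f_k\|^2+\kappa^2b_k^2\le\|f-\alpha_kf_{k-1}\|^2\le\alpha_k\|f-f_{k-1}\|^2+(1-\alpha_k)\|f\|^2 .$$

Hence $\Delta_k=\|f\|^2-\|f-f_k\|^2$ satisfies $\Delta_k\ge\alpha_k\Delta_{k-1}+\kappa^2b_k^2$, and $\Delta_0=0$. With $p_j=\alpha_{j+1}\cdots\alpha_k\le1$ we get

$$\|f\|^2\ge\Delta_k\ge\kappa^2\sum_{j\le k}p_jb_j^2 .$$

Now $f_k=\sum p_jb_j\phi_j$, and $\sum p_j|b_j|\le\sqrt k\,\|f\|/\kappa$ by the Cauchy–Schwarz inequality. □

**Theorem 3.8.** *Let $\kappa>0$, $a_n>0$ and $f=\theta Bw_n$. Every sequence (3.11) satisfies*

$$\|f-f_k\|\ge\langle f-f_k,e_n\rangle\ge\tfrac12\theta Ba_n\qquad\text{for all }k\le\frac{\kappa^2}{4a_n^2}.\tag{3.12}$$

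*Consequently, if $\operatorname{span}D$ is infinite-dimensional,*

$$\limsup_{k\to\infty}\ \sqrt k\,\sup_{f\in\theta BK}\ \inf\|f-f_k\|\ \ge\ \frac{\theta B\kappa}4,$$

*where the infimum extends over all sequences (3.11).*

*Proof.* We have $\langle f,e_n\rangle=\|f\|=\theta Ba_n$. Lemma 3.7 gives $\langle f_k,e_n\rangle\le\kappa^{-1}\sqrt k\,\|f\|\,a_n\le\|f\|/2$. For the second assertion take $k=\lfloor\kappa^2/(4a_n^2)\rfloor$ and let $n\to\infty$. □

In particular, for every compact set of normalized neurons with infinite-dimensional span, the bound $B/\sqrt k$ for exact runs on $BK$ cannot be improved by more than a factor $4$. Exact runs also obey the finer bound (1.2), in the following sense.

**Theorem 3.9.** *Let $\kappa>0$ and $k\Lambda_k>2/\kappa$. (In infinite dimension the latter holds for all large $k$.) There are $f\in\theta BK$ and $k<k'\le2k$ such that every exact run with exact data satisfies*

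$$\max\{\|f-f_k\|,\|f-f_{k'}\|\}\ge\frac{\theta B\kappa^2}{56}\,\Lambda_k .$$

*Proof.* Let $n$ attain the maximum in (1.2). The assumption gives $a_n<\kappa/2$, so

$$L:=\min\Big\{k,\Big\lfloor\frac{\kappa^2}{4a_n^2}\Big\rfloor\Big\}\ge\frac{\kappa^2}8\min\{k,a_n^{-2}\}.$$

Put $k'=k+L$ and $f=\theta Bw_n$. In an exact run $\langle R_j,g_j\rangle\ge0$, hence $\|R_j\|^2+\|g_j\|^2\le(\|R_{j-1}\|+\|f\|)^2$. It follows that

$$\Big(\|R_j\|^2+\sum_{k<i\le j}\|g_i\|^2\Big)^{1/2}$$

increases by at most $\|f\|$ per step. Using $|\langle g_i,e_n\rangle|\le a_n\|g_i\|/\kappa$, we find

$$\sum_{k<i\le k'}|\langle g_i,e_n\rangle|\le\frac{a_n\sqrt L}\kappa\big(\|R_k\|+L\|f\|\big)\le\tfrac12\big(\|R_k\|+L\|f\|\big).$$

Pairing $R_{k'}=R_k+Lf-\sum_{k<i\le k'}g_i$ with $e_n$ now gives

$$\|R_{k'}\|+\tfrac32\|R_k\|\ge\tfrac12L\|f\|.$$

Since $k'\le2k$, one of the two errors is at least $L\|f\|/(7k)\ge\theta B\kappa^2\Lambda_k/56$. □

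**Remark 3.10.** We do not claim (3.8) for $\theta=1$, nor Proposition 3.6 for exact runs. For exact runs, Theorem 3.9 gives the order $\Lambda_k$ at one of two indices, and not necessarily at $k$ itself.

### 3.4 Optimal Network Size

For $0<t<a_1$ define

$$N(t)=\frac1{t\,\min\{a_n\mid a_n>t\}} .$$

By (1.2), $\Lambda_k\le t$ holds if and only if $k\ge N(t)$. We always have $t^{-1}\le N(t)<t^{-2}$.

**Corollary 3.11.**

*(a) If $\theta<1$, $0<\delta<Ba_1$ and $k\ge N(\delta/B)$, then $E_k(\delta)\le\big(4+\frac{4Q}{(1-\theta)B^2}\big)\delta$.*

*(b) Let $\varepsilon>0$, $c=\min\{\theta B,\varepsilon/(2B)\}$ and $0<C\delta<ca_1$. Then $E_k(\delta)\le C\delta$ implies $k\ge N(C\delta/c)$.*

*(c) Let $\kappa>0$ and let $\operatorname{span}D$ be infinite-dimensional. Even for exact runs, no stopping rule that always uses $o(\delta^{-2})$ nodes has worst-case error $\mathcal O(\delta)$. None that always uses $\mathcal O(\delta^{-2/3})$ nodes has worst-case error $o(\delta^{1/3})$.*

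*Proof.* Parts (a) and (b) follow from (3.8) and (3.7). For (c) we use (3.12) with $f^\delta=f=\theta Bw_n$ and let $n\to\infty$. Fix $C>0$.

At the noise level $\delta=\theta Ba_n/(4C)$, the error is at least $2C\delta$ for all $k\le(\theta B\kappa/(8C))^2\delta^{-2}$. At the noise level defined by $C\delta^{-2/3}=\kappa^2/(4a_n^2)$, it is at least $\theta B\kappa\,\delta^{1/3}/(4\sqrt C)$ for all $k\le C\delta^{-2/3}$. □

The implementation in [4, Algorithm 4.3] saves nodes by skipping steps. It keeps $f_k^\delta=f^\delta_{k-1}$ whenever $\|f^\delta-f^\delta_{k-1}\|^2\le M/k$, where the suggested $M$ is of order $B^2$. Otherwise it updates with weight $1/k$ and some $g_k\in G_B$. Let $k_{\rm eff}$ be the number of updates up to step $k$. The next result limits the savings, however the nodes are selected.

**Proposition 3.12.** *Consider the algorithm with skipping and exact data.*

*(a) For $0<t<a_1$ there is $f\in\theta BK$ such that $\|f-f_k\|\le\theta Bt/2$ implies $k_{\rm eff}\ge\frac M{2\theta B^2}N(t)$.*

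*(b) Suppose that $f_k\to f$, and that $f$ is not of the form $\sum c_j\phi_j$ with $\phi_j\in D$ and $\sum|c_j|<\infty$. Then $k_{\rm eff}$ is not $\mathcal O(k/\log^{1+\eta}k)$ for any $\eta>0$.*

*Proof.* (a) Let $a_n$ be the smallest width above $t$, and put $f=\theta Bt\,e_n$. All steps $j\le M/\|f\|^2$ are skipped, so $f_k\in k_{\rm eff}B\|f\|^2M^{-1}K$. If $\|f-f_k\|\le\|f\|/2$, then

$$\tfrac12\|f\|\le\langle f_k,e_n\rangle\le k_{\rm eff}B\|f\|^2a_n/M,$$

which is the assertion.

(b) Otherwise, summation over dyadic blocks gives $\sum_{j\in U}1/j<\infty$ for the set $U$ of updates. We have $f_k=\sum_{j\in U,\,j\le k}p_{j,k}\,g_j/j$ with factors $p_{j,k}\in[0,1]$ that are nonincreasing in $k$. By dominated convergence, $f$ has the excluded form. □

## 4 Applications

### 4.1 Sigmoidal Neural Networks and Radial Basis Functions

Let $H=L^2(\Omega)$ for a bounded Lipschitz domain $\Omega\subset\mathbb R^d$. Let $D=\{\Phi(\cdot,t)\mid t\in P\}$ with $P$ compact, scaled to lie in the unit ball. The experiments in [4] use logistic and Gaussian neurons,

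$$(1+e^{-y^Tx-b})^{-1}\qquad\text{and}\qquad e^{-\alpha|x-t|^2}.$$

In both cases $D$ is compact and $\kappa>0$.

For fixed $y\ne0$, logistic neurons with distinct $b$ are linearly independent, since as functions of $y^Tx$ they have distinct complex poles. For Gaussians, $\int_P\Phi(\cdot,t)\,d\mu(t)=0$ on $\Omega$ implies $\mu=0$, by analytic continuation and the Fourier transform. So the span is infinite-dimensional as soon as infinitely many biases (for one $y\ne0$) or infinitely many centers are allowed.

Theorem 3.8 then excludes the worst-case rate $o(k^{-1/2})$, and Corollary 3.11(c) applies. In contrast, $K$ is bounded in every Sobolev space, so the orthogonal greedy algorithm converges on $K$ faster than any power of $k$ by [14].

The function [4, (5.2)] is a superposition of Gaussians with a nonzero density. By uniqueness of $\mu$, it satisfies the hypothesis of Proposition 3.12(b). The savings from skipping observed for it in [4] therefore cannot amount to a power of $k$.

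### 4.2 Convergence in Stronger Norms

Let $X$ be a Banach space, continuously embedded in $H$, in which $K$ is bounded. Let $E_k^X(\delta)$ be the worst-case error measured in $X$, and put

$$\omega(t)=\sup\{\|u\|_X\mid u\in K,\ \|u\|\le t\}.$$

The rates in [4, Section 4.4] come from interpolation inequalities of the form $\omega(t)=\mathcal O(t^\beta)$. We show that such an inequality is also necessary. Constants may now depend on everything except $k$, $\delta$ and $t$.

**Theorem 4.1.** *Let $\kappa>0$, $\varepsilon\ge0$, $0<\theta\le1$ and $0<\beta<1$.*

*(a) $E_k^X(0)=\mathcal O(k^{-\beta/2})$ holds if and only if $\omega(t)=\mathcal O(t^\beta)$.*

*(b) If $\omega(t)\asymp t^\beta$ for $0<t\le1$, then $E_k^X(\delta)\asymp(\delta+k^{-1/2})^\beta$ for all $k\ge1$ and $\delta\le1$.*

*(c) If the embedding is compact and $\operatorname{span}D$ is infinite-dimensional, then $\limsup\sqrt k\,E_k^X(0)=\infty$.*

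*Proof.* Since $f-f_k^\delta\in2BK$, we have $E_k^X(\delta)\le2B\,\omega(E_k(\delta)/(2B))$. With (3.6) this gives the upper bounds on $E_k^X$ in (a) and (b).

For the converse let $0<\eta\le1$ and $t\sqrt k\le\eta\kappa$. Take $u\in K$ with $\|u\|\le t$ and an exact run for $f=\theta Bu$. By Lemma 3.7, $f_k\in\theta B\eta K$ and $\|f_k\|\le2\theta Bt$. The triangle inequality in $X$ therefore gives

$$\omega(t)\le\frac{E_k^X(0)}{\theta B}+\eta\,\omega(2t/\eta).\tag{4.1}$$

(a) Fix $\eta$ with $2^\beta\eta^{1-\beta}\le1/2$. For $t\le\eta\kappa$ take $k=\lfloor(\eta\kappa/t)^2\rfloor$. Then $W(t)=t^{-\beta}\omega(t)$ satisfies $W(t)\le C+\frac12W(2t/\eta)$. As $W$ is bounded on $[\eta\kappa,\infty)$, iteration shows that it is bounded on $(0,\infty)$.

(b) We have $\omega(t)\ge c_1t^\beta$ for $t\le1$ and $\omega(t)\le c_2t^\beta$ for all $t$. Fix $\eta$ with $c_22^\beta\eta^{1-\beta}\le c_1/2$ and take $t=\eta\kappa/\sqrt k$. Then (4.1) gives $E_k^X(0)\ge\theta Bc_1t^\beta/2$. The data $f^\delta=0$ give $E_k^X(\delta)\ge\theta B\,\omega(\delta/(\theta B))$.

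(c) The unit vectors $e_n$ lie in the closed span of $D$ and $\|e_n\|_*\to0$, so they tend weakly to zero. By compactness, $\zeta_n=\sup_{\|v\|_X\le1}\langle v,e_n\rangle\to0$. For $k=\lfloor\kappa^2/(4a_n^2)\rfloor$, estimate (3.12) gives

$$\sqrt k\,E_k^X(0)\ge\frac{\theta Ba_n\sqrt k}{2\zeta_n}\to\infty.\qquad\square$$

It is remarked in [4, Section 4.4] that activation functions of class $C^\infty$ should give the same rate in $H^r(\Omega)$ as in $L^2(\Omega)$. By part (c), for the networks of Section 4.1 this fails as a worst-case statement for every $r>0$.

## 5 Examples

By (3.5), the order of $\Lambda_k$ can be found without computing the widths. We do this for two families of radial basis functions.

### 5.1 Finite Smoothness

Let $\Omega$ be as above, $P=\overline\Omega$ and $\Phi(x,t)=\varphi(x-t)$. Here $\varphi>0$ is the Matérn function with $\hat\varphi(\xi)=c(1+|\xi|^2)^{-m}$ for an integer $m>d/4$, normalized in $L^2(\mathbb R^d)$. Its critical smoothness is $s=2m-d/2$.

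**Proposition 5.1.** *We have $\Lambda_k\asymp k^{-1/2}$. For $0<r<s$, $\varepsilon\ge0$ and $\delta\le1$,*

$$E_k^{H^r(\Omega)}(\delta)\asymp(\delta+k^{-1/2})^{(s-r)/s}.$$

*Proof.* Let $A=1-\Delta$, $x_0\in\Omega$ and $0\ne\chi\in C_c^\infty(\mathbb R^d)$. For small $h$ put $v_h=h^{2s}\chi((\cdot-x_0)/h)$ and $u_h=A^mv_h$. Then $cu_h=\varphi*A^{2m}v_h$ and $\varphi*u_h=cv_h$. Scaling gives $\|A^{2m}v_h\|_{L^1}\le C$, and

$$u_h\in CK,\qquad\|u_h\|_*\le Ch^{2s},\qquad\|u_h\|\asymp h^s,\qquad\|u_h\|_{H^r}\asymp h^{s-r}.$$

Taking $h^{2s}\asymp1/k$ in (3.5) proves the first assertion. The same functions give $\omega(t)\ge c't^{(s-r)/s}$ for $t\le1$.

The decay of $\hat\varphi$ shows that $K$ is bounded in the Besov space $B^s_{2,\infty}(\Omega)$. The standard inequality $\|u\|_{H^r}\le C\|u\|^{1-r/s}\|u\|_{B^s_{2,\infty}}^{r/s}$ gives the matching upper bound on $\omega$. Now apply Theorem 4.1(b). □

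For $k\asymp\delta^{-2/3}$ we recover the exponent $(s-r)/(3s)$ of [4, Corollary 4.13], with $s$ the critical smoothness. A later stop can triple this exponent and cannot do more. To triple it, a network size of order $\delta^{-2}$ is necessary and sufficient.

### 5.2 Periodic Gaussians

Gaps between the widths do occur for natural neurons. Let $H=L^2((\mathbb R/2\pi\mathbb Z)^d)$ with normalized measure. Let $D$ consist of all translates of

$$\varphi(x)=\sum_{m\in\mathbb Z^d}\sigma_{|m|^2}\,e^{im\cdot x},\qquad\sigma_\ell=ce^{-\alpha\ell},$$

where $\alpha>0$ and $\|\varphi\|=1$.

**Proposition 5.2.** *Let $\theta<1$ and $\varepsilon>0$. If $d\ge3$, then $E_k(0)\asymp k^{-1/2}$. If $d\le2$, then*

$$0=\liminf_{k\to\infty}\sqrt k\,E_k(0)<\limsup_{k\to\infty}\sqrt k\,E_k(0).$$

*Proof.* By Theorem 3.5 and (3.1), it suffices to decide whether $\inf_k\sqrt k\,\Lambda_k$ is positive. We use two classical facts (cf. [10]). Every positive integer $\ell\equiv1\pmod4$ is a sum of three squares, and the sums of two squares have density zero.

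Let $d\ge3$. Take the smallest positive $\ell\equiv1\pmod4$ with $\sigma_\ell^2\le1/k$, and $m$ with $|m|^2=\ell$. The function $u=\varphi*\cos(m\cdot x)=\sigma_\ell\cos(m\cdot x)$ lies in $K$. It satisfies $\|u\|_*=\sigma_\ell^2\le1/k$ and $\|u\|\asymp k^{-1/2}$. By (3.5), $\Lambda_k\asymp k^{-1/2}$.

Let $d\le2$ and $k=\lceil\sigma_\ell^{-2}\rceil$. If $u\in K$ and $\|u\|_*\le1/k$, then $|\hat u(m)|\le\min\{\sigma_{|m|^2},(k\sigma_{|m|^2})^{-1}\}$. By (3.5) and Parseval's identity,

$$k\Lambda_k^2\le2S(\ell),\qquad S(\ell)=\sum_m\exp\big(-2\alpha\big||m|^2-\ell\big|\big).$$

Let $S_q(\ell)$ be the part of this sum with $\big||m|^2-\ell\big|>q$. Since $\#\{m\mid|m|^2\le Y\}\le CY$ for $Y\ge1$,

$$\sum_{\ell=1}^YS_q(\ell)\le C\sum_{|j|>q}e^{-2\alpha|j|}(Y+|j|)\le C'Ye^{-\alpha q}.$$

For fixed $q$ and large $Y$, the density statement gives $S(\ell)=S_q(\ell)$ for at least half of all $\ell\le Y$. Hence $\inf_\ell S(\ell)\le2C'e^{-\alpha q}$ for every $q$, and so $\inf_k\sqrt k\,\Lambda_k=0$. □
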